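# A Short Proof of the Burke–Xu Complexity Bounds for a Noninterior Path-Following Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bounds of Burke and Xu for their noninterior path-following method for the linear complementarity problem. The matrix $M$ is a P-matrix or is symmetric positive definite. Suppose that the method starts in the neighborhood of width $\beta$ with smoothing parameter $\mu_0$, and that its Armijo parameter is less than 1. Then it reaches a point with $Mx-y+q=0$ and $\|\min\{x,y\}\|_\infty\le\epsilon$ in

$$\mathcal O\big((2+\beta)(C^2+1/\beta)\log((1+\beta/2)\mu_0/\epsilon)\big)$$

iterations. Here, $C=1/(2l(M))$ for a P-matrix, $l(M)$ being the constant of Burke and Xu, and $C=\sqrt n/\min\{\lambda_{\min}(M),1/\lambda_{\max}(M)\}$ in the symmetric positive-definite case. The term $1/\beta$, absent from their statements, matters only for small $\beta$ and cannot be dropped there. The proof combines one scalar inequality with the definiteness of $M$ and $M^{-1}$. It needs no pivoting of the Newton system and no eigenvalue interlacing.

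**Key Words.** Linear complementarity, smoothing methods, P-matrices, iteration complexity.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for $x,y\in\mathbb R^n$ with

$$Mx-y+q=0,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

Noninterior path-following methods replace the last three conditions by the equations $\phi_\mu(x_i,y_i)=0$ and drive $\mu$ to zero. Here,

$$\phi_\mu(a,b)=a+b-r_\mu(a-b),\qquad r_\mu(s)=\sqrt{s^2+4\mu^2}, \tag{2}$$

is the Chen–Harker–Kanzow–Smale function (Refs. 1–3). Burke and Xu established global linear convergence of such a method in Ref. 4. In Ref. 5, Theorems 4.1 and 5.4, they obtained the iteration bound

$$\mathcal O\big((2+\beta)K^2\log((1+\beta/2)\mu_0/\epsilon)\big), \tag{3}$$

with $K=1+1/l(M)$ for a P-matrix, and with

$$K=1+\sqrt n/m(M),\qquad m(M)=\min\{\lambda_{\min}(M),1/\lambda_{\max}(M)\},$$

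for a symmetric positive-definite matrix. The number $l(M)$ is the least value of the Mathias–Pang constant $l_0$ (Ref. 6) over the $2^n$ principal pivotal transforms of $M$. Recent complexity results for a smoothing method in conic programming (Ref. 7) and for interior-point methods (Ref. 8) concern other algorithms. We know of no proof of (3) other than that of Ref. 5.

The main task in proving (3) is to bound the Newton direction $(u,v)$. In Ref. 5, the Newton system is pivoted on a set determined by the iterate and then rescaled. The estimates must therefore hold for every principal pivotal transform. This calls for the invariance of P-matrices under pivoting and, in the symmetric case, for the interlacing theorems of Cauchy and Smith. Nonsingularity of the Jacobian is quoted separately from Ref. 2.

We leave the system as it is and estimate the products $u_iv_i$. Each scalar Newton equation bounds its own product from above. Since $v=Mu$ and $u=M^{-1}v$, the same products control $\|u\|$ through $M$ and $\|v\|$ through $M^{-1}$. Comparing the two estimates takes one line for each matrix class and also gives nonsingularity. Along the way, we find that

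$$l(M)=\min\{l_0(M),\,l_0(M^{-1})\},$$

so that only two of the $2^n$ transforms matter.

We recover (3) for every $\beta>0$. The implied constant is independent of $\beta$ throughout the range covered by the derivation in Ref. 5, and an example shows that it cannot remain so as $\beta\to0$; see Remark 3.1.

The algorithm and the line-search argument of Sections 2–3 come from Refs. 4–5. We give them in full, in a condensed form. Estimating componentwise products goes back to Ref. 6. Chen and Xiang (Ref. 9) proved that

$$\|(I-D+DM)^{-1}\|_\infty\le\max\{1,\|M\|_\infty\}/l_0(M)$$

for a P-matrix $M$ and diagonal $D$ with entries in $[0,1]$. As we recall it, their proof uses a sign distinction like that of Lemma 4.1 below. Their estimate controls $u$ alone and carries the factor $\|M\|_\infty$. Our contribution is the symmetric treatment of $u$ and $v$ in Sections 4–5. The only matrix theorem quoted, beyond elementary linear algebra, is the usual sign characterization of P-matrices.

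Section 2 bounds the residual. Section 3 states the algorithm and counts its iterations, given a bound on the Newton direction. That bound is proved for P-matrices in Section 4 and for symmetric positive-definite matrices in Section 5.

Throughout, $\|\cdot\|$ is the maximum norm, $\|(u,v)\|=\max\{\|u\|,\|v\|\}$, and $\Phi_\mu(x,y)$ is the vector with components $\phi_\mu(x_i,y_i)$.

## 2. Global Error Bound

One inequality serves both for the stopping test and for the update of $\mu$.

**Lemma 2.1.** For $\mu,\nu\ge0$ and $x,y\in\mathbb R^n$,

$$\|\Phi_\nu(x,y)\|\le\|\Phi_\mu(x,y)\|+2|\mu-\nu|. \tag{4}$$

In particular,

$$\|\min\{x,y\}\|\le\mu+\tfrac12\|\Phi_\mu(x,y)\|. \tag{5}$$

**Proof.** The number $r_\mu(s)$ is the Euclidean length of $(s,2\mu)$, so $|r_\mu(s)-r_\nu(s)|\le2|\mu-\nu|$. This gives (4). For (5), take $\nu=0$ and use $\phi_0(a,b)=2\min\{a,b\}$. □

## 3. Noninterior Path-Following Algorithm

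For $\beta>0$ and $\mu\ge0$, put

$$\mathcal N(\beta,\mu)=\{(x,y): Mx-y+q=0,\ \|\Phi_\mu(x,y)\|\le\beta\mu\}.$$

When $\mu>0$, differentiation gives

$$|r_\mu'|<1,\qquad 0<r_\mu''=4\mu^2/r_\mu^3\le1/(2\mu). \tag{6}$$

At a point with $Mx-y+q=0$, the Newton system for the equations $Mx-y+q=0$, $\Phi_\mu(x,y)=0$ is

$$v=Mu,\qquad (1-t_i)u_i+(1+t_i)v_i=z_i,\quad i=1,\dots,n, \tag{7}$$

with $t_i=r_\mu'(x_i-y_i)\in(-1,1)$ and $z=-\Phi_\mu(x,y)$.

**Algorithm 3.1.** See Ref. 5.

**Step 0.** Fix $\alpha_1,\alpha_2,\sigma_1\in(0,1)$, $\sigma_2\in(0,1]$, and $\beta,\mu_0>0$. Take $(x^0,y^0)\in\mathcal N(\beta,\mu_0)$ and $k=0$.

**Step 1.** Solve (7) at $(x^k,y^k)$, with $\mu=\mu_k$, for $(u,v)$.

**Step 2.** Let $\lambda_k$ be the first $\lambda$ among $1,\alpha_1,\alpha_1^2,\dots$ for which

$$\|\Phi_{\mu_k}(x^k+\lambda u,y^k+\lambda v)\|\le(1-\sigma_1\lambda)\|\Phi_{\mu_k}(x^k,y^k)\|. \tag{8}$$

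Put $(x^{k+1},y^{k+1})=(x^k,y^k)+\lambda_k(u,v)$.

**Step 3.** Let $\gamma_k$ be the first $\gamma$ among $1,\alpha_2,\alpha_2^2,\dots$ for which $\nu=(1-\sigma_2\gamma)\mu_k$ satisfies

$$\|\Phi_\nu(x^{k+1},y^{k+1})\|\le\beta\nu. \tag{9}$$

Put $\mu_{k+1}=(1-\sigma_2\gamma_k)\mu_k$. If $\mu_{k+1}=0$, stop, since (1) is then solved exactly. Otherwise, increase $k$ and go to Step 1.

Ref. 5 lists the case $\Phi_{\mu_k}(x^k,y^k)=0$ separately. The Newton direction is then zero, so the iterates are the same.

We analyze the algorithm under the following assumption, which Sections 4 and 5 verify with explicit constants $C$.

**(A)** For all $t\in(-1,1)^n$ and $z\in\mathbb R^n$, every solution of (7) satisfies $\|(u,v)\|\le C\|z\|$.

Fix $0<\epsilon<(1+\beta/2)\mu_0$; for larger $\epsilon$, (5) shows that the initial point is already accurate enough. Write

$$\delta=\alpha_1\alpha_2\sigma_1\sigma_2(1-\sigma_1),\qquad L=\log\big((1+\beta/2)\mu_0/\epsilon\big).$$

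**Theorem 3.1.** Under (A), Algorithm 3.1 is well defined. It produces a point with

$$Mx-y+q=0,\qquad \|\min\{x,y\}\|\le\epsilon \tag{10}$$

within $\lceil\delta^{-1}(2+\beta)(C^2+\beta^{-1})L\rceil$ iterations.

**Proof.** Taking $z=0$ in (A) shows that the square system (7) is nonsingular. Define two numbers in $(0,1)$ by

$$\tau=\frac{1-\sigma_1}{1+\beta C^2},\qquad \theta=\frac{\alpha_1\sigma_1\tau\beta}{2+\beta}.$$

Suppose that $(x^k,y^k)\in\mathcal N(\beta,\mu)$ with $\mu=\mu_k>0$. Then $z=-\Phi_\mu(x^k,y^k)$ has $\|z\|\le\beta\mu$.

Let $0<\lambda\le\tau$. Taylor's formula for $r_\mu$, together with (6), (7), and (A), gives

$$\begin{aligned}
\|\Phi_\mu(x^k+\lambda u,y^k+\lambda v)\|
&\le(1-\lambda)\|z\|+\lambda^2\|u-v\|^2/(4\mu)\\
&\le(1-\lambda+\lambda^2\beta C^2)\|z\|\\
&\le(1-\sigma_1\lambda)\|z\|.
\end{aligned}$$

Every such $\lambda$ passes the test (8). Hence, $\lambda_k\ge\alpha_1\tau$ and

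$$\|\Phi_\mu(x^{k+1},y^{k+1})\|\le(1-\sigma_1\alpha_1\tau)\beta\mu=\beta\mu-(2+\beta)\theta\mu.$$

Now let $0<\gamma\le\theta$ and $\nu=(1-\sigma_2\gamma)\mu$. Then $0\le\mu-\nu\le\theta\mu$, and (4) gives

$$\|\Phi_\nu(x^{k+1},y^{k+1})\|\le\beta\mu-(2+\beta)(\mu-\nu)+2(\mu-\nu)=\beta\nu.$$

Every such $\gamma$ passes the test (9), so $\gamma_k\ge\alpha_2\theta$. Since $v=Mu$, the new point lies in $\mathcal N(\beta,\mu_{k+1})$.

By induction and (5), every iterate satisfies the linear equation and

$$\|\min\{x^k,y^k\}\|\le(1+\beta/2)\mu_k\le(1+\beta/2)\mu_0\exp(-k\sigma_2\alpha_2\theta).$$

Finally, $\sigma_2\alpha_2\theta=\delta/[(2+\beta)(C^2+\beta^{-1})]$. □

**Remark 3.1.** Let $K\ge\max\{1,C\}$. For every $\beta>0$, we have $C^2+\beta^{-1}\le(1+\beta^{-1})K^2$, which yields (3). If

$$2\beta K^2\ge1-\sigma_1, \tag{11}$$

then $C^2+\beta^{-1}\le[1+2/(1-\sigma_1)]K^2$, and the constant in (3) depends only on the line-search parameters. Condition (11) is implicit in Ref. 5: the formula for $\bar\gamma$ in Theorem 3.2(iv) there takes $\min\{1,(1-\sigma_1)/(2\beta K^2)\}$ to equal its second entry.

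The bound (3) is not uniform as $\beta\to0$. Take $n=1$, $M=1$, $q=0$, and $x^0=y^0=\mu_0=1$. Since $\phi_\mu(x,x)=2(x-\mu)$, the full Newton step is accepted and $x^{k+1}=y^{k+1}=\mu_k$. The test (9) forces $\mu_{k+1}\ge\mu_k/(1+\beta/2)$. Thus, $x^k\ge\mu_k\ge e^{-k\beta/2}$, and (10) requires at least $(2/\beta)\log(1/\epsilon)$ iterations.

**Remark 3.2.** Ref. 5 formally permits $\sigma_1=1$, but its lower bound on the stepsize is then zero. This value must be excluded. If $n=1$, $M=2$, and $\phi_\mu(x,y)<0$, then $u\ne v$. The Taylor remainder is strictly negative, so no $\lambda\in(0,1]$ satisfies (8) with $\sigma_1=1$.

## 4. Complexity Bound

For a solution of (7), put

$$w_i=\max\{|u_i|,|v_i|\},$$

so that $\|w\|=\|(u,v)\|$. The next lemma is all that we use of the second equation in (7).

**Lemma 4.1.** If $t\in(-1,1)^n$, every solution of (7) satisfies

$$2u_iv_i\le|z_i|\,w_i,\qquad i=1,\dots,n. \tag{12}$$

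**Proof.** This is clear if $u_iv_i\le0$. Otherwise,

$$|z_i|=(1-t_i)|u_i|+(1+t_i)|v_i|\ge2\min\{|u_i|,|v_i|\},$$

and we multiply by $w_i$. □

A P-matrix is a matrix whose principal minors are all positive. By Ref. 10, this is equivalent to $\max_iu_i(Mu)_i>0$ for all $u\neq0$.

We recall the definition of $l(M)$. Let $\alpha\subseteq\{1,\dots,n\}$ have complement $\bar\alpha$. Since $M_{\alpha\alpha}$ is nonsingular, the vector $(v_\alpha,u_{\bar\alpha})$, with $v=Mu$, runs through $\mathbb R^n$ exactly once as $u$ does. The principal pivotal transform $\mathcal P_\alpha(M)$ is the matrix that sends this vector to $(u_\alpha,v_{\bar\alpha})$. Then,

$$l_0(A)=\min_{\|p\|=1}\max_i\,p_i(Ap)_i,\qquad l(M)=\min_\alpha\, l_0(\mathcal P_\alpha(M)).$$

**Lemma 4.2.** If $M$ is a P-matrix, then $l(M)=\min\{l_0(M),l_0(M^{-1})\}>0$ and

$$l(M)\|(u,v)\|^2\le\max_iu_iv_i,\qquad\text{whenever } v=Mu. \tag{13}$$

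**Proof.** Let $l=\min\{l_0(M),l_0(M^{-1})\}$. For $v=Mu$, we have

$$\max_iu_iv_i=\max_iu_i(Mu)_i=\max_iv_i(M^{-1}v)_i.$$

This number is positive for $u\ne0$, so $l>0$ by compactness. By homogeneity, it is at least $l\|u\|^2$ and at least $l\|v\|^2$. This proves (13) with $l$ in place of $l(M)$.

The empty set and the full set give the transforms $M$ and $M^{-1}$, so $l(M)\le l$. Conversely, for any $\alpha$, a unit vector $p=(v_\alpha,u_{\bar\alpha})$ has $p_i(\mathcal P_\alpha(M)p)_i=u_iv_i$ and $\|(u,v)\|\ge1$. Hence, $l_0(\mathcal P_\alpha(M))\ge l$. □

**Theorem 4.1.** Let $M$ be a P-matrix. Then Algorithm 3.1 reaches a point satisfying (10) within

$$\big\lceil\delta^{-1}(2+\beta)\,[\,(2l(M))^{-2}+\beta^{-1}]\,L\big\rceil$$

iterations. In particular, (3) holds with $K=1+1/l(M)$, uniformly over all $\beta$ satisfying (11).

**Proof.** By (13) and (12), every solution of (7) satisfies

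$$l(M)\|w\|^2\le\max_iu_iv_i\le\tfrac12\|z\|\,\|w\|.$$

Thus, (A) holds with $C=1/(2l(M))$. Apply Theorem 3.1 and Remark 3.1. □

**Corollary 4.1.** Let $M$ be a P-matrix and $q\ne0$. Take $(x^0,y^0)=(0,q)$, $\mu_0=\|q\|$, and $\beta=4$. For $0<\epsilon<3\|q\|$, the algorithm reaches (10) within

$$\big\lceil\tfrac32\delta^{-1}[1+l(M)^{-2}]\log(3\|q\|/\epsilon)\big\rceil$$

iterations.

**Proof.** By (4), $\|\Phi_{\mu_0}(0,q)\|\le2\|\min\{0,q\}\|+2\mu_0\le4\mu_0$. The initial point is therefore admissible, and Theorem 4.1 applies. □

## 5. Symmetric Positive-Definite Case

The argument is the same, except that we add the products $u_iv_i$ instead of taking the largest.

**Theorem 5.1.** Let $M$ be symmetric positive definite, and let $m(M)=\min\{\lambda_{\min}(M),1/\lambda_{\max}(M)\}$. Then Algorithm 3.1 reaches a point satisfying (10) within

$$\big\lceil\delta^{-1}(2+\beta)\,[\,n/m(M)^2+\beta^{-1}]\,L\big\rceil$$

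iterations. In particular, (3) holds with $K=1+\sqrt n/m(M)$, uniformly over all $\beta$ satisfying (11).

**Proof.** Let $(u,v)$ solve (7). The number $u^Tv=u^TMu=v^TM^{-1}v$ is at least $m(M)\|u\|_2^2$ and at least $m(M)\|v\|_2^2$. Also, $\|w\|_2^2\le\|u\|_2^2+\|v\|_2^2$. By (12) and the Cauchy–Schwarz inequality,

$$m(M)\|w\|_2^2\le2u^Tv\le\|z\|\sum_iw_i\le\sqrt n\,\|z\|\,\|w\|_2.$$

Since $\|w\|\le\|w\|_2$, (A) holds with $C=\sqrt n/m(M)$. Apply Theorem 3.1 and Remark 3.1. □

Ref. 5 ends by asking how its two bounds are related. Neither dominates the other on symmetric positive-definite matrices. For $M=I$, we have $l(M)=m(M)=1$, so $K^2$ is constant in Theorem 4.1 and of order $n$ in Theorem 5.1. In the other direction, let $n\ge2$, let $g\in\mathbb R^{n-1}$ have all entries equal to $1/\sqrt{n-1}$, and take

$$M=\begin{bmatrix}1&-g^T/2\\-g/2&I\end{bmatrix}.$$

Its extreme eigenvalues are $1/2$ and $3/2$, so $K^2$ is again of order $n$ in Theorem 5.1. For $u=(1,2g)$, however, $Mu=(0,3g/2)$, and (13) gives $l(M)\le3/(n-1)$. Hence, $K^2\ge(n-1)^2/9$ in Theorem 4.1.

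## References

1. Chen, B., and Harker, P. T., *A Noninterior Point Continuation Method for Linear Complementarity Problems*, SIAM Journal on Matrix Analysis and Applications, Vol. 14, pp. 1168–1190, 1993.
2. Kanzow, C., *Some Noninterior Continuation Methods for Linear Complementarity Problems*, SIAM Journal on Matrix Analysis and Applications, Vol. 17, pp. 851–868, 1996.
3. Smale, S., *Algorithms for Solving Equations*, Proceedings of the International Congress of Mathematicians, American Mathematical Society, Providence, Rhode Island, pp. 172–195, 1987.
4. Burke, J., and Xu, S., *The Global Linear Convergence of a Noninterior Path-Following Algorithm for Linear Complementarity Problems*, Mathematics of Operations Research, Vol. 23, pp. 719–734, 1998.
5. Burke, J., and Xu, S., *Complexity of a Noninterior Path-Following Method for the Linear Complementarity Problem*, Journal of Optimization Theory and Applications, Vol. 112, pp. 53–76, 2002.
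6. Mathias, R., and Pang, J. S., *Error Bounds for the Linear Complementarity Problem with a P-Matrix*, Linear Algebra and Its Applications, Vol. 132, pp. 123–136, 1990.
7. Dai, Y. H., Diao, R., Liu, X. W., and Zhang, R. J., *Polynomial Iteration Complexity of a Path-Following Smoothing Newton Method for Symmetric Cone Programming*, arXiv:2604.04376, 2026.
8. Ma, H., Végh, L. A., and Vladu, A., *Newton Steps Are Faster for Linear Complementarity Problems*, arXiv:2611.07815, 2026.
9. Chen, X., and Xiang, S., *Computation of Error Bounds for P-Matrix Linear Complementarity Problems*, Mathematical Programming, Vol. 106, pp. 513–525, 2006.
10. Fiedler, M., and Pták, V., *On Matrices with Nonpositive Off-Diagonal Elements and Positive Principal Minors*, Czechoslovak Mathematical Journal, Vol. 12, pp. 382–400, 1962.
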